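\documentclass[10pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Setup}{\mathsf{Setup}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Eval}{\mathsf{Eval}}
\newcommand{\pp}{\mathsf{pp}}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{Exm}{Example}
\newtheorem{Rem}{Remark}

\title{Secret Replication Is Query-Optimal for Rate-One Stream Aggregation and Pseudo-Random Secret Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Valovich and Ald\`a based Private Stream Aggregation on key-homomorphic weak pseudo-random functions. We determine how much is lost without key homomorphism when the analyst is to learn $d$ linear statistics, in general position, of the data of $n$ users. We consider stateless, perfectly correct schemes in the random oracle model that resist any coalition over a long stream. Keys may be arbitrarily correlated and oracle queries may be adaptive.

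If ciphertexts are as long as plaintexts, every user needs $(1-o(1))\binom{n-1}{d}$ queries per time-step, which matches the secret replication scheme of Gilboa and Ishai. For small $\eta$ and $1/\eta\le d<\sqrt n$, ciphertext expansion $1+\eta$ needs $n^{\Omega(1/\sqrt\eta)}$ queries. For constant $\eta$ and long enough plaintexts, $O(n^{\lceil1/\eta\rceil})$ queries suffice. Hence, for growing $d<\sqrt n$, expansion $1+o(1)$ has no fully black-box construction from one-way functions, although a key-homomorphic scheme attains it under the Decisional Composite Residuosity assumption.

We also show that pseudo-random secret sharing, with small error and oracle-free reconstruction, needs one query for every maximal unqualified set. This rules out efficient fully black-box pseudo-random Shamir sharing with a linear threshold, even from trapdoor permutations. For linear codes, perfect correctness and a dealer that makes no oracle queries, we prove that replication also uses essentially the least key entropy.
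\end{abstract}

\section{Introduction}

In a \textit{Private Stream Aggregation} (PSA) scheme \cite{Shi}, $n$ users receive keys once and then send one ciphertext each per time-step to an untrusted analyst. The analyst recovers the sum of their data and nothing more, even with the help of compromised users. The primitive was introduced to provide differential privacy without a trusted curator. Valovich and Ald\`a \cite{VA} identified a sufficient condition for it: a \textit{key-homomorphic weak pseudo-random function} (PRF). They stressed that a user then stores one key and evaluates the function once, whereas the cost of the earlier schemes from ordinary PRFs grows with the size of the coalition.

For a single sum, this advantage is only polynomial, because pairwise seeds give a scheme from any PRF \cite{AC}. An analyst, however, usually wants several statistics of the same data, such as totals over overlapping cohorts. The key-homomorphic construction extends to $d$ linear statistics with one ciphertext per user. With ordinary PRFs there are two standard options. One can run $d$ separate schemes, which multiplies the communication by $d$. Or one can use \textit{secret replication} \cite{GI}, which keeps the ciphertext as short as the plaintext but, for statistics in general position, needs a seed for every set of $d+1$ users.

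Replication is also the standard method for \textit{pseudo-random secret sharing} \cite{CDI}, a basic tool of secure computation and threshold cryptography. Its exponential cost confines that tool to few parties. The cost is known to be necessary when the outputs are functions of independent random sources, each given to a fixed set of parties \cite{GI,CDI}. General constructions need not have this form. A dealer can hand out correlated keys, and the users can derive further keys from them adaptively.\\

\noindent\textbf{Objectives.} We address the following questions.
\begin{itemize}
\item Does key homomorphism give PSA a \textit{superpolynomial} advantage over black-box symmetric cryptography?
\item How does the answer depend on the length of the ciphertexts?
\item Is replication optimal among \textit{all} constructions from a random oracle, and would generic public-key cryptography help?
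\end{itemize}

\noindent\textbf{Contributions.} We first treat stateless, perfectly correct PSA schemes in the random oracle model whose ciphertexts are as long as their plaintexts. For every minimal linear dependency among the users' coefficient vectors, we show that on average a time-step contains almost one oracle query made by exactly the users in that dependency (Theorem~\ref{exact}). Thus replication is optimal for every matrix over a field and for every user, including the leading constant. The attack only runs the honest algorithms. It deals with correlated keys by learning online from earlier time-steps.

We then allow longer ciphertexts, for statistics in general position. We give a scheme with expansion $1+1/r$ and $(r+1)n^r$ PRF evaluations per user, on plaintexts of $rd^r$ ring elements (Theorem~\ref{upper}). In particular, pairwise seeds already give expansion $2$, in place of $d$. Conversely, expansion $1+o(1)$ forces superpolynomially many queries when $d\to\infty$ and $d<\sqrt n$ (Theorem~\ref{tradeoff}). So in this range black-box symmetric cryptography can efficiently reach every constant expansion above $1$, but cannot reach $1+o(1)$. A key-homomorphic scheme can (Example~\ref{dcr}).

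Finally, we prove the exact query bound for pseudo-random secret sharing, for every access structure and every linear or non-linear sharing with oracle-free reconstruction (Theorem~\ref{prss}). It yields a black-box separation even from trapdoor permutations (Corollary~\ref{bb}). For perfectly correct generators of linear codes whose dealer makes no oracle queries, we add a matching bound on the key entropy (Theorem~\ref{keys}).\\

\noindent\textbf{Related Work.} The closest results are those of Gilboa and Ishai \cite{GI} and of Cramer, Damg{\aa}rd and Ishai \cite{CDI}. They give the replication schemes, together with matching lower bounds for independent sources with a fixed distribution pattern. Cramer et al.\ put their bound forward as an argument that black-box use of a PRF cannot do better. Our exact bounds prove this for unrestricted black-box constructions, with the number of queries as the cost. Replication has been refined in \cite{BBG} and, recently, by Ishai, Krawczyk and Rabin \cite{IKR}. We know of no earlier superpolynomial lower bound for these tasks against general random-oracle constructions.

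Key-homomorphic weak PRFs imply public-key encryption \cite{AMP}. This does not transfer to PSA, as the pairwise scheme shows. Aggregation of weighted sums is a case of multi-client functional encryption \cite{CDG}, and Example~\ref{dcr} combines known techniques from \cite{JL,BJL,DJ}. One-shot, information-theoretic aggregation has been studied with groupwise keys \cite{ZS} and for several linear functions \cite{YS}. Our proof for longer ciphertexts follows the view of multi-party key agreement by public discussion \cite{CN}, and our construction is related in spirit to product-matrix codes \cite{RSK}. The separation framework is that of \cite{IR,RTV}. Limits on distributing hash-based proofs and signatures appear in \cite{DKR,OneRound}; they concern publicly verifiable outputs.

\section{Preliminaries}

\subsection{Problem statement}

Let $R$ be a finite commutative ring, let $P=R^\ell$ be the plaintext space and put $K=|P|\ge2$. A public matrix $A\in R^{d\times n}$ with columns $a_1,\dots,a_n$ describes the statistics, where $n>d$. In each time-step user $i$ holds $x_i\in P$, and the analyst is to learn
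\[Ax=\sum_{i=1}^n a_i\otimes x_i\in P^d.\]
The analyst may collude with any set $E$ of users. We write $U=[n]\setminus E$ for the non-compromised users. Everybody follows the protocol.

\subsection{Definitions}

\begin{Def}[General position and circuits]
The matrix $A$ is in general position if all its $d\times d$ minors are units. For $U\subseteq[n]$ let
\[\mathcal N_U=\{x\in P^n: Ax=0\text{ and }x_j=0\text{ for }j\notin U\}.\]
A non-empty set $U$ is a circuit if, for every $i\in U$, the map $x\mapsto x_i$ is a bijection from $\mathcal N_U$ to $P$.
\end{Def}

We always assume that $A$ is in general position, or that $R$ is a field and no column is zero. In the first case the circuits are the sets of size $d+1$. In the second they are the minimal dependent sets of columns. In both cases $x_i\mapsto a_i\otimes x_i$ is injective, so circuits have at least two elements.

\begin{Def}[Random oracle]
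A random oracle is a family $H=(H(z))_z$ of independent random variables with finite ranges. Adversaries are bounded only in their number of queries.
\end{Def}

For fixed parameters, the honest algorithms can reach only finitely many points, so we take the family to be finite. The lower bounds put no limit on the length of an oracle answer. We write $\log$ for the binary logarithm and $\KL{\nu}{\mu}$ for relative entropy in natural units.

\subsection{Result overview}

Our main result on PSA is the following. Expansion and $\varepsilon$-security are defined in Section~\ref{psadef}. Every polynomial-time scheme that is secure in the usual random-oracle sense is $\varepsilon$-secure for some $\varepsilon=o(1)$.

\begin{Thm}\label{main}
Let $A$ be in general position, $K\ge64$ and $0<\varepsilon\le1/16$. Consider stateless, perfectly correct, $\varepsilon$-secure PSA schemes for $A$ in the random oracle model, and count expected oracle queries per time-step.
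\begin{enumerate}
\item With expansion $1$, every user makes at least $(1-4\varepsilon)\binom{n-1}{d}$ queries, and $\binom{n-1}{d}$ queries suffice.
\item With expansion $1+\eta$, some user makes at least
\[\frac1{2(d+1)}\Big(\frac n{d+1}\Big)^r\]
queries, for every integer $r\ge1$ with $36r^2\big(\eta+\frac2{d+1}\big)<1$.
\item For every integer $r\ge1$ and $\ell=rd^r$, expansion $1+1/r$ is achievable with at most $(r+1)n^r$ queries per user.
\end{enumerate}
\end{Thm}

Suppose that the non-compromised users form a circuit $U$. Given the coalition's view, there are $K$ candidates for $x$, and each member of $U$ knows the right one. So the members share a secret. If the ciphertexts have no redundancy, changing one oracle answer can change this secret only if all members read that answer. Hence, unless they make a common query, the secret is determined by the coalition's view and the dealer's randomness. The dealer's randomness is fixed for the whole stream, and the coalition eventually learns to predict without it. With longer ciphertexts, the redundancy acts as public discussion, and an entropy inequality limits how much of a shared secret it can create.

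\section{Private Stream Aggregation for Linear Statistics}

\subsection{The definition of Private Stream Aggregation and its security}\label{psadef}

\begin{Def}[PSA]
A PSA scheme for $A$ consists of three stateless oracle algorithms.
\begin{description}
\item[$\Setup$] is run by a dealer. It outputs public parameters $\pp$, a key $s_0$ for the analyst and keys $s_1,\dots,s_n$ for the users.
\item[$\Enc$] may be randomised. In time-step $t=1,2,\dots$ it computes $c_i=\Enc_{s_i}(t,x_i)\in\mathcal C$.
\item[$\Dec$] is deterministic and outputs an element of $P^d$. We require $\Dec_{s_0}(t,c_1,\dots,c_n)=Ax$ for all oracles, coins, time-steps and data.
\end{description}
The scheme has expansion $1+\eta$ if $|\mathcal C|\le K^{1+\eta}$.
\end{Def}

The setup does not depend on the length of the stream. Otherwise the dealer could distribute one-time pads. Public random labels for the time-steps, as used in \cite{VA}, can be treated as additional oracle entries.

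The dealer's \textit{view} $\sigma$ consists of its coins and the oracle answers it receives. It determines all keys. Throughout, $\sigma$ takes at most $2^S$ values, with $S\ge1$, and all parties together make at most $Q\ge1$ queries in a time-step.

We use the non-adaptive security game of \cite{VA}. The lower bounds therefore also hold for the stronger notion of \cite{Shi}.

\begin{Def}[Security of PSA]\label{game}
The game for $m$ time-steps is as follows.
\begin{description}
\item[Setup.] The adversary names $U$ and receives $\pp$, $s_0$ and $(s_j)_{j\notin U}$.
\item[Queries.] It may ask for encryptions of data of its choice by users in $U$, at any time-step in $[m]$ other than that of the challenge.
\item[Challenge.] It names $t^*\in[m]$ and $x^0,x^1\in P^n$ with $x^0-x^1\in\mathcal N_U$. It receives the encryptions of $(x_i^b)_{i\in U}$ at $t^*$.
\item[Guess.] It outputs a bit.
\end{description}
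Its advantage is $\Pr[\text{output }0\mid b=0]-\Pr[\text{output }0\mid b=1]$. The scheme is $\varepsilon$-secure if, for $m=\lceil S/\varepsilon^2\rceil$, every adversary making at most $mQ$ oracle queries has advantage at most $\varepsilon$.
\end{Def}

From now on $m=\lceil S/\varepsilon^2\rceil$ in all lower bounds.

\subsection{Feasibility from symmetric cryptography}

The first of the following schemes is secret replication \cite{GI}. We include it for comparison.

\begin{Thm}\label{upper}
The following PSA schemes exist. With $\kappa$-bit seeds, an adversary making $\tau$ queries has advantage at most $2\tau2^{-\kappa}$, for any number of time-steps.
\begin{enumerate}
\item A scheme with expansion $1$ in which each user makes one query for every circuit containing her.
\item For $A$ in general position and $\ell=rd^r$, a scheme with expansion $1+1/r$ in which each user makes at most $(r+1)n^r$ queries.
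\end{enumerate}
\end{Thm}

\begin{proof}
In both schemes there are indices $I$, each with an independent seed $k_I$ held by a set of users, and $X_I=H(I,k_I,t)$. The analyst needs no key. Except with probability $\tau2^{-\kappa}$, the adversary never queries a seed whose holders all lie in $U$. The corresponding values $X_I$ at $t^*$ are then uniform and independent of the rest of its view. So it suffices to show that, for every $\Delta\in\mathcal N_U$, some translation of these values has the same effect on the ciphertexts as adding $\Delta$ to the data.

\smallskip\noindent\textbf{First scheme.} The indices are the circuits $I$, the holders of $k_I$ are the members of $I$, and $X_I$ is uniform in $\mathcal N_I$. User $i$ sends $c_i=x_i+\sum_{I\ni i}(X_I)_i$, so that $Ac=Ax$. Choose a basis among the columns in $U$. Each other column in $U$ forms a circuit with part of this basis, and the groups $\mathcal N_I$ of these circuits generate $\mathcal N_U$. This gives the translation.

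\smallskip\noindent\textbf{Second scheme.} The indices are the tuples $I=(i_0,\dots,i_r)\in[n]^{r+1}$, the holders of $k_I$ are the users occurring in $I$, and $X_I$ is uniform in $R$. For a tuple $J$ let $a_J$ be the tensor product of the corresponding columns. Let $I\setminus j$ be $I$ with slot $j$ deleted. Split $x_i$ into blocks $x_{i,1},\dots,x_{i,r}\in(R^d)^{\otimes r}$ and put $x_{i,0}=0$. User $i$ sends the $r+1$ blocks
\[c_{i,j}=x_{i,j}+\sum_{I:\,i_j=i}X_I\,a_{I\setminus j},\qquad j=0,\dots,r.\]
Let $\iota_j(a,v)$ insert the factor $a$ into slot $j$ of the tensor $v$. Then
\[\sum_i\iota_j(a_i,c_{i,j})=\sum_i\iota_j(a_i,x_{i,j})+\sum_IX_Ia_I.\]
The last term does not depend on $j$, and it is all that remains for $j=0$. Subtracting it gives block $j$ of $Ax$, up to the order of the factors.

Now let $\Delta\in\mathcal N_U$. If $|U|\le d$, then $\Delta=0$. Otherwise choose $B\subseteq U$ of size $d$. The tensors $a_J$ with $J\in B^r$ form a basis, so we can write
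\[\Delta_{i,j}=\sum_{J\in B^r}\delta_{i,j,J}\,a_J,\qquad\text{where }\sum_{i\in U}\delta_{i,j,J}\,a_i=0\text{ for all }j,J.\]
Fix $j\ge1$ and $J$. For every $i\in U$, add $\delta_{i,j,J}$ to $X_I$, where $I\in U^{r+1}$ is $J$ with $i$ inserted in slot $j$. This adds $\delta_{i,j,J}a_J$ to $c_{i,j}$. The change to a block with second index $k\ne j$ is either empty or has $\sum_i\delta_{i,j,J}a_i=0$ as a tensor factor. Doing this for all $j$ and $J$ gives the translation.
\end{proof}

By a hybrid argument, $H(I,k_I,\cdot)$ can be replaced by any PRF when the number of seeds is polynomial.

\subsection{An efficient key-homomorphic scheme}

The next example is the construction of \cite{VA} in the groups of \cite{JL,DJ}, with one analyst key per statistic.\footnote{The modulus $p^2$ of \cite[Example 1]{VA} cannot be used. Raising to the power $p-1$ maps onto the subgroup of order $p$, where discrete logarithms are easy, so the Decisional Diffie-Hellman assumption fails for quadratic residues modulo $p^2$.}

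\begin{Exm}\label{dcr}\upshape
Let $N$ be an RSA modulus with $\gcd(N,\phi(N))=1$, let $K=N^e$, $P=R=\mathbb Z_K$, and let $A=(i^k)_{0\le k<d,\,i\in[n]}$. This matrix is in general position, since the prime factors of $N$ exceed $n$. Time-step $t$ has a public uniform label $h_t\in\mathbb Z^*_{N^{e+1}}$. The keys $s_i$ are uniform integers of a large enough polynomial length, and $s_0=As$ over the integers. User $i$ sends
\[c_i=h_t^{s_i}(1+N)^{x_i}\bmod N^{e+1}.\]
The analyst computes $h_t^{-(As)_k}\prod_ic_i^{A_{ki}}=(1+N)^{(Ax)_k}$, from which the exponent is easily recovered \cite{DJ}. The expansion is $1+1/e$.

Security follows from the Decisional Composite Residuosity assumption by the usual hashing argument \cite{BJL}. Guess $t^*$ and replace all other labels by $K$-th powers, which are indistinguishable from uniform elements \cite{DJ}. Outside the challenge, the view now depends on the honest keys only through $As$ and $s\bmod\phi(N)$. Write $h_{t^*}$ as $(1+N)^\alpha$ times a $K$-th power; $\alpha$ is a unit with overwhelming probability. By Cramer's rule there is an integer vector $\Delta$ of polynomial bit length, supported on $U$, with
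\[A\Delta=0,\qquad\Delta\equiv0\pmod{\phi(N)},\qquad\alpha\Delta\equiv x^0-x^1\pmod K.\]
Adding $\Delta$ to $s$ turns an encryption of $x^1$ into one of $x^0$ and fixes the rest of the view. For long enough keys it changes their distribution only negligibly.
\end{Exm}

\section{Lower Bounds for Private Stream Aggregation}

\subsection{Removing the dealer's randomness}

We use two known results. The first is the guarantee of the exponential weights algorithm.

\begin{Lem}[{\cite[Theorem 2.2]{CL}}]\label{experts}
Let there be at most $2^S$ experts, each of which succeeds or fails in each of $m$ rounds. There is a randomised rule that selects an expert in each round, using only the outcomes of earlier rounds, with the following property. For every sequence of outcomes, its expected number of successes is at least that of the best expert minus $\sqrt{mS}$.
\end{Lem}

\begin{Lem}[\cite{OSSS}]\label{influence}
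Let $f$ be a function on a finite product probability space. Let $\Omega,\Omega'$ be independent samples, and let $\Omega^z$ be $\Omega$ with coordinate $z$ resampled. If a decision tree for $f$ reads $z$ with probability $\rho_z$, then
\[1-\max_v\Pr[f(\Omega)=v]\ \le\ \Pr[f(\Omega)\ne f(\Omega')]\ \le\ \sum_z\rho_z\Pr[f(\Omega)\ne f(\Omega^z)].\]
\end{Lem}

Except in Appendix~\ref{keyproof} we only need the elementary case $\rho_z=1$, which follows by replacing one coordinate at a time.

In a \textit{random execution} we draw $H$, run the setup, draw $t\in[m]$ and $x\in P^n$ uniformly, encrypt and decrypt. The \textit{readers} of an oracle point are the users who query it while encrypting. Let $O_U$ be the number of points whose set of readers is exactly $U$.

Let $\Omega$ consist of all oracle entries and, for each user, one further coordinate that holds her coins and is read only by her. Given $\sigma$, the vector $\Omega$ has a product distribution $\mu_\sigma$, in which the entries seen by the dealer are constant. By perfect correctness,
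\begin{equation}\label{inj}
x_i\mapsto\Enc_{s_i}(t,x_i)\text{ is injective for every $\Omega$ in the support of }\mu_\sigma.
\end{equation}

Fix a circuit $U$. The coalition's \textit{view} $V$ consists of $t$, $c$, $x_E$, the output $Ax$, and the coordinates of $\Omega$ read by the decryption and by the encryptions of the users in $E$, with their values. We call these coordinates \textit{recorded}. Let $\mu_{\sigma,V}$ be the product distribution obtained from $\mu_\sigma$ by fixing them. The view confines $x$ to a coset of $\mathcal N_U$. This coset has $K$ elements, and any one coordinate $x_i$ with $i\in U$ identifies an element.

\begin{Lem}\label{learn}
Let the scheme be $\varepsilon$-secure, and let $g$ map every pair $(\sigma,V)$ to a set of at most $L$ vectors. In a random execution,
\[\Pr[x\in g(\sigma,V)]\le L/K+2\varepsilon.\]
\end{Lem}

\begin{proof}
We construct an adversary whose experts are the possible values $\sigma'$ of the dealer's view. Expert $\sigma'$ succeeds in a time-step if $x\in g(\sigma',V)$.
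\begin{description}
\item[Queries.] Choose $t^*\in[m]$ uniformly. For each $t<t^*$, draw fresh uniform data and ask for the encryptions of the users in $U$. Run the other encryptions and the decryption. This gives $V$, and hence the outcome of every expert.
\item[Challenge.] Draw $x^0$ uniformly and put $x^1=x^0+\Delta$, with $\Delta$ uniform in $\mathcal N_U$. Compute $V$ from the challenge ciphertexts as before.
\item[Guess.] Select $\sigma'$ by Lemma~\ref{experts}. Output $0$ if and only if $x^0\in g(\sigma',V)$.
\end{description}
The adversary makes at most $mQ$ queries. If $b=0$, it sees a prefix of an honest run of $m$ time-steps. Lemma~\ref{experts} holds for every sequence of outcomes, so dependence between the time-steps is harmless. Comparing with the expert $\sigma$, the adversary outputs $0$ with probability at least
\[\Pr[x\in g(\sigma,V)]-\sqrt{S/m}\ \ge\ \Pr[x\in g(\sigma,V)]-\varepsilon.\]
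If $b=1$, then $x^0$ is uniform on $x^1+\mathcal N_U$ given $x^1$ and the list. So it outputs $0$ with probability at most $L/K$. The difference is at most $\varepsilon$.
\end{proof}

\subsection{Ciphertexts as long as the plaintexts}

\begin{Thm}\label{exact}
In an $\varepsilon$-secure PSA scheme with expansion $1$, every circuit $U$ satisfies $\E[O_U]\ge1-4\varepsilon$. Hence a user contained in $M_i$ circuits makes at least $(1-4\varepsilon)M_i$ queries in expectation.
\end{Thm}

\begin{proof}
By \eqref{inj}, each encryption map is a bijection from $P$ to $\mathcal C$. Therefore, given $\sigma$ and $t$, the tuple $c$ is uniform and independent of $\Omega$. Fix $\sigma,t,c$. Inverting the bijections expresses the data as a function $x=X(\Omega)$.

A view $V$ occurs if and only if $\Omega$ has the recorded values. Indeed, if $\Omega$ has these values, then the recorded encryptions and the decryption run unchanged, and $X_E(\Omega)$ is the recorded $x_E$ by injectivity. So the distribution of $\Omega$ given $(\sigma,V)$ is $\mu_{\sigma,V}$. On its support, $X$ takes values in one coset of $\mathcal N_U$.

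Let $z$ be an unrecorded coordinate and fix all the others. Suppose that, for some value of $\Omega_z$, a user $i\in U$ does not read $z$ while encrypting $X_i(\Omega)$. Then the same plaintext gives $c_i$ for every value of $\Omega_z$. So $X_i$ does not depend on $\Omega_z$, and neither does $X$, because $U$ is a circuit. In the remaining case all users in $U$ read $z$, whatever its value. Two independent samples of a variable with $K$ values differ with probability at most $1-1/K$. Hence
\[\Pr[X(\Omega)\ne X(\Omega^z)]\le(1-1/K)\Pr[\text{all users in $U$ read }z].\]
An unrecorded coordinate read by all of $U$ is an oracle point whose set of readers is exactly $U$. Lemma~\ref{influence} now gives
\[1-\max_v\Pr[x=v\mid\sigma,V]\le(1-1/K)\,\E[O_U\mid\sigma,V].\]
Take expectations and apply Lemma~\ref{learn} to the most likely value, with $L=1$. We obtain $1-1/K-2\varepsilon\le(1-1/K)\E[O_U]$, and the first claim follows from $K\ge2$.

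The distribution of a random execution does not depend on $U$, and different sets $U$ count different points. Summing over the circuits containing a user gives the second claim.
\end{proof}

\subsection{Longer ciphertexts}

We need a form of Shearer's lemma for coordinates that are read adaptively. It is proved in Appendix~\ref{entropyproof}.

\begin{Lem}\label{shearer}
Let $\mu$ be a product distribution on a finite space, and let $\nu$ be supported in the support of $\mu$. Let $\mathcal T_1,\dots,\mathcal T_u$ be decision trees such that, at every point in the support of $\nu$, each coordinate is read by at most $r\ge1$ of them. If $\nu_i$ and $\mu_i$ are the distributions of the leaf of $\mathcal T_i$, then
\[\sum_{i=1}^u\KL{\nu_i}{\mu_i}\le9r^2\,\KL\nu\mu.\]
\end{Lem}

\begin{Thm}\label{tradeoff}
Let $A$ be in general position, $u=d+1$, $K\ge64$ and $\varepsilon\le1/16$. Let $r\ge1$ be an integer with $36r^2(\eta+2/u)<1$. In an $\varepsilon$-secure PSA scheme with expansion $1+\eta$, the users together make at least $\frac12(n/u)^{r+1}$ queries in expectation.
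\end{Thm}

\begin{proof}
Fix a set $U$ of size $u$. Let $\mathit{Good}$ be the event that no unrecorded coordinate is read by more than $r$ users in $U$. We assume $\Pr[\mathit{Good}]\ge1/2$ and derive a contradiction. Let $\mathbf P$ be the distribution of $(\sigma,t,\Omega,x,c)$ in a random execution, and let $\mathbf P'$ be $\mathbf P$ conditioned on $\mathit{Good}$.

\smallskip\noindent\textbf{Step 1: the ciphertexts say little about $\Omega$.} Define a second distribution $\mathbf R$. Draw $\sigma,t,\Omega,x_E,c_E$ as in $\mathbf P$. Draw $c_U$ uniformly from $\mathcal C^U$ and run the decryption. Then draw $x_U$ uniformly among the $K$ solutions of $Ax=\Dec_{s_0}(t,c)$. At every point in the support of $\mathbf P$,
\[\frac{\mathbf P}{\mathbf R}=\frac{K^{-u}}{|\mathcal C|^{-u}K^{-1}}\le K^{1+\eta u}.\]
Hence $\KL{\mathbf P'}{\mathbf R}\le\ln2+(1+\eta u)\ln K\le(2+\eta u)\ln K$.

Under $\mathbf R$, the variables $V$ and $x$ depend on $\Omega$ only through the recorded coordinates. So the distribution of $\Omega$ given $(\sigma,V,x)$ is $\mu_{\sigma,V}$. Let $\nu$ be the same conditional distribution under $\mathbf P'$. By the chain rule,
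\begin{equation}\label{little}
\E_{\mathbf P'}\KL\nu{\mu_{\sigma,V}}\le(2+\eta u)\ln K.
\end{equation}

\noindent\textbf{Step 2: they say much about what each user reads.} For $i\in U$ and $v\in P$ put
\[p_i(v)=\Pr_{\Omega\sim\mu_{\sigma,V}}[\Enc_{s_i}(t,v)=c_i].\]
This function is determined by $(\sigma,V)$, and $\sum_vp_i(v)\le1$ by \eqref{inj}. So at most $K/8$ elements $x'$ of the coset satisfy $p_i(x'_i)\ge8/K$. By Lemma~\ref{learn}, the event $p_i(x_i)\ge8/K$ has probability at most $1/8+2\varepsilon\le1/4$ under $\mathbf P$. It therefore has probability at most $1/2$ under $\mathbf P'$, and
\begin{equation}\label{much}
\E_{\mathbf P'}\ln\frac1{p_i(x_i)}\ge\frac12\ln\frac K8\ge\frac14\ln K.
\end{equation}

\noindent\textbf{Step 3: comparison.} Fix $(\sigma,V,x)$. For $i\in U$, regard the encryption of $x_i$ as a decision tree $\mathcal T_i$ on the unrecorded coordinates. On the support of $\nu$, each coordinate is read by at most $r$ of these trees, and $\mathcal T_i$ outputs $c_i$. The leaves with this output have measure $p_i(x_i)$ under $\mu_{\sigma,V}$. So the relative entropy at the leaf of $\mathcal T_i$ is at least $\ln(1/p_i(x_i))$. Lemma~\ref{shearer}, together with \eqref{little} and \eqref{much}, gives
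\[\frac u4\ln K\le9r^2(2+\eta u)\ln K.\]
This contradicts the choice of $r$.

\smallskip Thus, for every $U$ of size $u$, with probability greater than $1/2$ some oracle point has more than $r$ readers, all in $U$. Now draw $U$ uniformly, independently of the execution. A fixed set of more than $r$ users lies in $U$ with probability at most $(u/n)^{r+1}$. By a union bound, the expected number of points read is at least $\frac12(n/u)^{r+1}$.
\end{proof}

\begin{Rem}\label{nonadaptive}\upshape
Suppose that the points a user queries depend only on $\pp$, her key, $t$ and her data. Then the classical Shearer lemma for relative entropy \cite{GLSS} replaces $9r^2$ by $r$, and the condition becomes $4r(\eta+2/u)<1$. For such schemes, small $\eta$ and $1/\eta\le d<\sqrt n$, the lower bound is $n^{\Omega(1/\eta)}$. This matches Theorem~\ref{upper} up to the constant in the exponent.
\end{Rem}

\begin{proof}[Proof of Theorem~\ref{main}]
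In general position each user lies in $\binom{n-1}d$ circuits. The lower bounds are Theorem~\ref{exact} and Theorem~\ref{tradeoff}, the latter divided by $n$. The upper bounds are Theorem~\ref{upper} with long enough seeds.
\end{proof}

\section{Pseudo-Random Secret Sharing}

\subsection{The number of queries}

A \textit{share generator} consists of a setup as before and a deterministic, stateless oracle algorithm. In time-step $t$, user $i$ outputs $Y_i=\Eval_{s_i}(t)$ without any communication. We keep the notation $\sigma,S,Q,m,O_U$. The next definition isolates the only property that we use.

\begin{Def}[Critical set]\label{critical}
A non-empty set $U$ with complement $E$ is $(\delta,\varepsilon)$-critical if there are a user $i_0\in U$ and functions $f_i(Y_E,Y_i)$, $i\in U$, which do not use the oracle and have values in a set of $K\ge2$ elements, such that:
\begin{enumerate}
\item In every time-step, all the $f_i$ agree except with probability $\delta$.
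\item Let $t\in[m]$ be uniform. An adversary that has $\pp$, the keys of $E$ and all outputs of the time-steps before $t$, and makes at most $mQ$ queries, guesses the value of $f_{i_0}$ in time-step $t$ with probability at most $1/K+\varepsilon$.
\end{enumerate}
\end{Def}

There are two standard cases. In both, the usual correctness and security requirements imply these conditions.
\begin{itemize}
\item The outputs are pseudo-random shares of a uniform secret, in a linear or non-linear secret-sharing scheme. For every maximal unqualified set $E$, its complement is critical, with $f_i$ the reconstruction function of $E\cup\{i\}$.
\item The outputs are pseudo-random words of a linear code $C\subseteq\mathbb F^n$. Every minimal support $U$ of a non-zero codeword is critical. Here $f_i$ is coordinate $i_0$ of the unique codeword that agrees with $(Y_E,Y_i)$, and is arbitrary if there is none.
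\end{itemize}

\begin{Thm}\label{prss}
Every $(\delta,\varepsilon)$-critical set $U$ of a share generator in the random oracle model satisfies $\E[O_U]\ge1-4\varepsilon-4\delta Q$. Hence a user contained in $M_i$ such sets makes at least $(1-4\varepsilon-4\delta Q)M_i$ queries in expectation.
\end{Thm}

\begin{proof}
Let $V$ consist of $t$ and the queries and answers of the users in $E$. Given $(\sigma,V)$, the oracle has a product distribution and $Y_E$ is fixed. Write $f=f_{i_0}$. As in Lemma~\ref{learn}, let expert $\sigma'$ guess the most likely value of $f$ given $(\sigma',V)$. The adversary can evaluate all experts on the earlier time-steps. So Lemma~\ref{experts} and the second condition give
\begin{equation}\label{guess}
\E\max_v\Pr[f=v\mid\sigma,V]\le1/K+2\varepsilon.
\end{equation}

Call an oracle \textit{faulty} if the $f_i$ disagree on it. Whether a user reads a point $z$ does not depend on $H(z)$. If resampling an unrecorded point $z$ changes $f$, then $i_0$ reads $z$. If, in addition, some $i\in U$ does not read $z$, then $f_i$ is unchanged, so one of the two oracles is faulty. Therefore, given $(\sigma,V)$,
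\[\Pr[f(H)\ne f(H^z)]\le(1-1/K)\Pr[\text{all of $U$ read }z]+2\Pr[i_0\text{ reads $z$ and $H$ is faulty}].\]
Sum over the unrecorded points, take expectations and apply Lemma~\ref{influence} and \eqref{guess}. This gives
\[1-1/K-2\varepsilon\le(1-1/K)\E[O_U]+2\delta Q.\qedhere\]
\end{proof}

For Shamir sharing of degree $d$, each party thus needs $(1-o(1))\binom{n-1}d$ queries when $\varepsilon$ and $\delta Q$ tend to $0$. The scheme of \cite{CDI} makes exactly $\binom{n-1}d$. The theorem also covers non-interactive threshold PRFs whose combining step does not use the oracle.

\subsection{The length of the keys}

A bound on queries does not imply a bound on keys, since many seeds can be derived from one. We prove a bound on keys under two further assumptions, both of which replication satisfies.

\begin{Thm}\label{keys}
Consider a share generator for a linear code $C$ with $M$ minimal supports. Assume that the dealer makes no oracle queries and that the outputs always form a codeword. Let $\pp$ and all keys together take at most $2^S$ values, and let $L\ge2$ and $0<\varepsilon\le1/6$. If every minimal support satisfies the second condition of Definition~\ref{critical} against adversaries making $3mQ^2L/\varepsilon$ queries, then
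\[S\ge(1-6\varepsilon)\,M\log L.\]
\end{Thm}

Replication reaches this security with $M$ seeds of $\log L+O(\log(mQ/\varepsilon))$ bits. So the bound is asymptotically exact when $\varepsilon\to0$ and $\log L$ dominates $\log(mQ/\varepsilon)$. The proof is in Appendix~\ref{keyproof}.

\subsection{Black-box separations}

A \textit{fully black-box} construction \cite{RTV} runs in polynomial time and is correct with any implementation of the underlying primitive as an oracle. It comes with a polynomial-time reduction that turns any successful adversary into an attack on that implementation. We require perfect correctness for PSA, and a fixed negligible error bound for share generators.

\begin{Cor}\label{bb}
Let $n=\kappa$ be the security parameter, and let $\log K$ be polynomial in $\kappa$.
\begin{enumerate}
\item Let $A$ be in general position, with $K\ge64$, $d\to\infty$ and $d+1\le\sqrt n$. There is no fully black-box construction of PSA with expansion $1+o(1)$ from one-way functions.
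\item There is no fully black-box construction, from one-way functions or from trapdoor permutations, of PSA with expansion $1$ for a matrix with superpolynomially many circuits. The same holds for share generators for a code with superpolynomially many minimal supports, or for a secret-sharing scheme with oracle-free reconstruction and superpolynomially many maximal unqualified sets.
\end{enumerate}
\end{Cor}

\begin{proof}
Implement the one-way function by a random oracle. Then $S$ and $Q$ are polynomial. In the first case we can let $r\to\infty$ in Theorem~\ref{main}, which gives a lower bound of $\frac12n^{(r-1)/2}$ queries. In the second case Theorems~\ref{exact} and~\ref{prss} give superpolynomial bounds. For trapdoor permutations we use the oracle and the bound of Appendix~\ref{tdp}.

So security with $\varepsilon=1/16$ fails for infinitely many $\kappa$. That is, an adversary with polynomially many queries has advantage above $1/16$ on average over the oracle. For a set of oracles of positive measure, its advantage exceeds $1/32$ infinitely often. For these oracles the reduction inverts the primitive with non-negligible probability and polynomially many queries. But the oracles for which this happens have measure zero \cite{IR,GGKT}.
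\end{proof}

The first claim covers the ring and matrix of Example~\ref{dcr} with $e=\kappa$. The second covers Shamir sharing of degree $d$ whenever $\min(d,n-d)\to\infty$.

\section{Conclusions}

For many linear statistics and ciphertext expansion close to $1$, key homomorphism gives PSA a superpolynomial advantage over every black-box use of one-way functions. At expansion exactly $1$, and for pseudo-random secret sharing, secret replication makes the least possible number of random-oracle queries, and generic trapdoor permutations do not remove the superpolynomial cost.

Three questions remain open. For adaptive schemes, our exponents for expansion $1+\eta$ are of order $1/\sqrt\eta$ from below and $1/\eta$ from above. Theorem~\ref{keys} does not cover dealers that query the oracle. Finally, although PSA decryption may use the oracle freely, Theorem~\ref{prss} does not cover threshold PRFs whose combining step does so.

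\appendix

\section{Proof of Lemma~\ref{shearer}}\label{entropyproof}

Put $D=\KL\nu\mu$ and order the coordinates. For $\omega$ in the support of $\nu$ let
\[\lambda_z(\omega)=\ln\frac{\nu(\omega_z\mid\omega_{<z})}{\mu_z(\omega_z)},\qquad\text{so that }D=\E_\nu\sum_z\lambda_z.\]
For a decision tree $\mathcal T$, let $D_{\mathcal T}$ be the relative entropy between the distributions of its leaf under $\nu$ and $\mu$. Define
\[G(\mathcal T)=\E_\nu\sum_{z\text{ read by }\mathcal T}\lambda_z.\]

\begin{Lem}\label{sandwich}
Every decision tree satisfies $D_{\mathcal T}\le G(\mathcal T)\le9D$.
\end{Lem}

\begin{proof}
Fix $z$ and a prefix $\omega_{<z}$ of positive probability under $\nu$. Define functions of the value $v$ of coordinate $z$ by
\[y(v)=\frac{\nu(\omega_z=v\mid\omega_{<z})}{\mu_z(v)},\qquad w(v)=\frac{\nu(\omega_z=v,\ z\text{ is not read}\mid\omega_{<z})}{\mu_z(v)}.\]
Then $0\le w\le y$. Write $\langle\cdot\rangle$ for the mean under $\mu_z$ and put $p=\langle w\rangle$. With $0\ln0=0$, let
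\[\alpha_z=\langle y\ln y\rangle,\qquad\beta_z=\langle w\ln(w/p)\rangle,\qquad\gamma_z=\langle w\ln y\rangle.\]
Averaging over the prefixes gives $\E\sum_z\alpha_z=D$ and $G(\mathcal T)=D-\E\sum_z\gamma_z$.

Given the leaf, $\mu$ is still the product distribution on the unread coordinates. So the chain rule gives
\[D-D_{\mathcal T}=\E_\nu\sum_{z\text{ not read}}\ln\frac{\nu(\omega_z\mid\text{leaf},\omega_{<z})}{\mu_z(\omega_z)}\ \ge\ \E\sum_z\beta_z.\]
The inequality is convexity of relative entropy: $w/p$ is a mixture of these conditional densities over the leaves that do not read $z$. By Gibbs' inequality $\gamma_z\le\beta_z$. Hence $G(\mathcal T)\ge D_{\mathcal T}$.

For the upper bound put $a=\sqrt y$, $b=\sqrt w$ and $c=\sqrt p$. Then $b\le a$ and $c\le1$; we read $b/a$ as $0$ when $a=0$. Relative entropy dominates squared Hellinger distance, so
\[\langle(1-a)^2\rangle\le\alpha_z,\qquad\langle(b-c)^2\rangle\le\beta_z.\]
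From $\ln(1/a)\le(1-a)/a$ we get
\[-w\ln y\le\frac{2b^2(1-a)}a=2c^2a(1-a)+2(b-ca)\Big(\frac ba+c\Big)(1-a).\]
The first term has mean $2c^2(\langle a\rangle-1)\le0$. In the second, $0\le b/a+c\le2$ and $|b-ca|\le|b-c|+|1-a|$. By Cauchy-Schwarz,
\[-\gamma_z\le4\sqrt{\alpha_z\beta_z}+4\alpha_z\le6\alpha_z+2\beta_z.\]
Summing over $z$ gives $G(\mathcal T)\le D+6D+2D$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{shearer}]
For $B\subseteq[u]$ let $\mathcal T_B$ run the trees in $B$ one after another. Let $k_z(\omega)$ be the number of trees $\mathcal T_i$ that read $z$. If $B$ contains each index independently with probability $\theta$, then
\[g(\theta):=\E_B\,G(\mathcal T_B)=\E_\nu\sum_z\big(1-(1-\theta)^{k_z}\big)\lambda_z.\]
This is a polynomial of degree at most $r$. By Lemma~\ref{sandwich} it maps $[0,1]$ into $[0,9D]$. Markov's inequality for polynomials therefore gives $g'(0)\le9r^2D$. On the other hand,
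\[g'(0)=\E_\nu\sum_zk_z\lambda_z=\sum_iG(\mathcal T_i)\ge\sum_iD_{\mathcal T_i}.\qedhere\]
\end{proof}

\section{Proof of Theorem~\ref{keys}}\label{keyproof}

Let $W=(\pp,s_1,\dots,s_n)$. It is independent of $H$. The first part of the proof is a stable sample compression argument in the sense of \cite{BHMZ}.

\subsection{Compressing the sensitive points}

For a value $w$ of $W$ and $B\subseteq[n]$, let $Z_B(w)$ be the set of triples $(t,H',z)$ with the following property: $t\in[m]$, $H'$ is a possible oracle, and some change of $H'(z)$ alone changes $Y_B$ in time-step $t$. Write $Z=Z_{[n]}$. For fixed $w,t,H'$, at most $Q$ points $z$ give a triple in $Z(w)$, because each of them must be read.

Let $U$ be a minimal support with complement $E$. The coalition can compute $Z_E(w)$ from its keys, without any query. For a triple in $Z(w)\setminus Z_E(w)$, every change of $H'(z)$ adds a codeword supported in $U$ to the output, and some change adds a non-zero one. By minimality, the sets $Z(w)\setminus Z_E(w)$ are disjoint for different $U$.

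Fix an order on triples and consider the following procedure. Its input is a set $\mathcal Z\subseteq Z(w)$, and $\mathcal W$ is initially the support of $W$.
\begin{quote}
While some $\zeta\in\mathcal Z$ has $\Pr[\zeta\in Z(W)\mid W\in\mathcal W]<1/L$, select the first such $\zeta$ and replace $\mathcal W$ by $\{w'\in\mathcal W:\zeta\in Z(w')\}$.
\end{quote}
The value $w$ always stays in $\mathcal W$, and each selection divides the probability of $\mathcal W$ by more than $L$. So there are at most $\log(1/\Pr[W=w])/\log L$ selections.

Call $w$ \textit{$U$-good} if the run on $Z(w)$ selects only triples from $Z_E(w)$. In that case the run on $Z_E(w)$ makes the same selections and ends with the same $\mathcal W$. By disjointness,
\begin{equation}\label{count}
\sum_U\Pr[W\text{ is not $U$-good}]\le\frac S{\log L}.
\end{equation}

The coalition runs the procedure on $Z_E(w)$ and defines the lists
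\[\Lambda(t,H')=\{z:\Pr[(t,H',z)\in Z(W)\mid W\in\mathcal W]\ge1/L\}.\]
Each list has at most $QL$ elements. If $w$ is $U$-good, then $\Lambda(t,H')$ contains every $z$ with $(t,H',z)\in Z(w)$.

\subsection{The attack}

In each time-step $t$, the adversary first evaluates the users in $E$. It then performs $J=\lceil Q/\varepsilon\rceil$ rounds. In each round it samples an oracle $H'$ of its own, conditioned on the answers received in this time-step, and queries the real oracle on $\Lambda(t,H')$. Over $m$ time-steps this takes at most $m(Q+JQL)\le3mQ^2L/\varepsilon$ queries.

Fix a $U$-good $w$ and a time-step $t$. Let $f=Y_{i_0}$, as a function of the oracle. It equals $f_{i_0}$ and has at most $K=|\mathbb F|$ values. Let $V_j$ be the adversary's view of this time-step after $j$ rounds. Given $V_j$, the real oracle $H$ and the next sample $H'$ are independent and have the same product distribution. Let $\pi_j$ be the probability that two such samples give different values of $f$, averaged over $V_j$.

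Apply Lemma~\ref{influence} to the decision tree of user $i_0$. A point can be influential at $H'$ only if it lies in $\Lambda(t,H')$. Hence
\[\pi_j\le\E\sum_{z\text{ not yet queried}}\Pr[i_0\text{ reads $z$ under }H\mid V_j]\cdot\Pr[z\in\Lambda(t,H')\mid V_j].\]
By independence, the right side is the expected number of points read by $i_0$ that the adversary first queries in round $j+1$. So $\sum_{j<J}\pi_j\le Q$. Conditioning can only increase the expected collision probability, so $\pi_j$ is non-increasing and $\pi_J\le Q/J\le\varepsilon$.

Let expert $w'$ guess the most likely value of $Y_{i_0}$ for the keys $w'$, given the oracle answers in $V_J$. The expert $w$ is right with probability at least $1-\varepsilon$ if $w$ is $U$-good, and at least $1/K$ in any case. Put $\gamma=\Pr[W\text{ is $U$-good}]$. Lemma~\ref{experts} and the security assumption give
\[\gamma(1-\varepsilon)+(1-\gamma)/K\le1/K+2\varepsilon.\]
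So $\gamma(1-1/K)\le3\varepsilon$, and $\gamma\le6\varepsilon$. This holds for all $M$ minimal supports, and \eqref{count} completes the proof.\qed

\section{Trapdoor permutations}\label{tdp}

Suppose that the oracle also contains independent uniform permutations, which can be queried in both directions. A query \textit{reads} the domain point of the pair that it returns.

\begin{Lem}\label{perm}
Let $\varepsilon=1/16$ and $\delta Q\le1/32$. Suppose that each permutation is either contained in $\sigma$, or always has at least $8Q^2$ points that are neither read by the dealer nor recorded. Then $\E[O_U]\ge1/4$ in the settings of Theorems~\ref{exact} and~\ref{prss}.
\end{Lem}

\begin{proof}
Let $f$ be the function $X$ or $f_{i_0}$ from the respective proof. The conditioning on $(\sigma,V)$ works as before and leaves independent uniform bijections on the remaining points. The adversaries are unchanged. So two independent samples give different values of $f$ with average probability at least $1-1/K-2\varepsilon\ge3/8$.

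We resample one bijection or independent coordinate at a time. Independent coordinates are bounded as before. Consider a bijection $\psi$ on $D\ge8Q^2$ points. The walk that swaps the images of two independent uniform points has spectral gap $2/D$ \cite{DS}. Applying its Poincar\'e inequality to the indicators of the values of $f$ gives
\[\Pr[\text{resampling $\psi$ changes }f]\le\frac1{2D}\sum_{z,z'}\Pr[\text{swapping $\psi(z),\psi(z')$ changes }f],\]
where the sum is over ordered pairs.

A user who reads neither $z$ nor $z'$ is unaffected by the swap. So, unless one of the two oracles is faulty, $f$ changes only if every user in $U$ reads $z$ or $z'$. Then one of the two points is read by all of $U$, or both are read by someone. Let $o$ remaining points of $\psi$ be read by all of $U$, and $q$ by someone. There are at most $2Do+q^2$ such pairs, and they contribute at most $o+q^2/(16Q^2)$. Over all components of the oracle this adds up to at most $\E[O_U]+1/16$.

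Faulty oracles occur only for share generators. A swap that changes $f$ involves a point read by $i_0$, both before and after the swap. For each oracle there are at most $2Dq$ such pairs, so the faulty cases contribute at most $2\delta Q\le1/16$ in total. Hence $3/8\le\E[O_U]+1/8$.
\end{proof}

The ideal trapdoor permutation consists, for each length $k$, of independent uniform permutations $g$ and $(\psi_{pk})_{pk\in\{0,1\}^k}$ of $\{0,1\}^k$. It answers queries for $g(sk)$, $\psi_{pk}(y)$ and $\psi^{-1}_{g(sk)}(y)$, and it is one-way against polynomially many queries \cite{GGKT}. Let every honest algorithm ask for $g(sk)$ before it inverts with $sk$. This at most doubles $Q$, and the caller now knows every pair that it reads. The lengths that violate the size condition of Lemma~\ref{perm} have polynomially bounded $2^k$. We add their complete tables to $\sigma$, which keeps $S$ polynomial.

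Our adversaries only run honest algorithms, so they make only permitted queries. Lemma~\ref{perm} therefore bounds the number of circuits or critical sets by $4Q$, as needed in Corollary~\ref{bb}.

\begin{thebibliography}{99}\small
\bibitem{AC} G. \'Acs and C. Castelluccia. I have a DREAM! (DiffeRentially privatE smArt Metering). Information Hiding, 2011.
\bibitem{AMP} N. Alamati, H. Montgomery and S. Patranabis. Symmetric primitives with structured secrets. CRYPTO, 2019.
\bibitem{BBG} F. Benhamouda, E. Boyle, N. Gilboa, S. Halevi, Y. Ishai and A. Nof. Generalized pseudorandom secret sharing and efficient straggler-resilient secure computation. TCC, 2021.
\bibitem{BJL} F. Benhamouda, M. Joye and B. Libert. A new framework for privacy-preserving aggregation of time-series data. ACM TISSEC, 2016.
\bibitem{BHMZ} O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. COLT, 2020.
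\bibitem{CL} N. Cesa-Bianchi and G. Lugosi. \textit{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{CDG} J. Chotard, E. Dufour Sans, R. Gay, D. H. Phan and D. Pointcheval. Decentralized multi-client functional encryption for inner product. ASIACRYPT, 2018.
\bibitem{CDI} R. Cramer, I. Damg{\aa}rd and Y. Ishai. Share conversion, pseudorandom secret-sharing and applications to secure computation. TCC, 2005.
\bibitem{CN} I. Csisz\'ar and P. Narayan. Secrecy capacities for multiple terminals. IEEE Trans. Inf. Theory, 2004.
\bibitem{DJ} I. Damg{\aa}rd and M. Jurik. A generalisation, a simplification and some applications of Paillier's probabilistic public-key system. PKC, 2001.
\bibitem{DS} P. Diaconis and M. Shahshahani. Generating a random permutation with random transpositions. Z. Wahrsch. Verw. Gebiete, 1981.
\bibitem{DKR} J. Doerner, Y. Kondi and L. N. Rosenbloom. Sometimes you can't distribute random-oracle-based proofs. CRYPTO, 2024.
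\bibitem{GLSS} D. Gavinsky, S. Lovett, M. Saks and S. Srinivasan. A tail bound for read-$k$ families of functions. arXiv:1205.1478.
\bibitem{GGKT} R. Gennaro, Y. Gertner, J. Katz and L. Trevisan. Bounds on the efficiency of generic cryptographic constructions. SIAM J. Comput., 2005.
\bibitem{GI} N. Gilboa and Y. Ishai. Compressing cryptographic resources. CRYPTO, 1999.
\bibitem{IR} R. Impagliazzo and S. Rudich. Limits on the provable consequences of one-way permutations. STOC, 1989.
\bibitem{IKR} Y. Ishai, H. Krawczyk and T. Rabin. Compressing correlations via secret replication: PCFs from symmetric cryptography. ITC, 2026.
\bibitem{JL} M. Joye and B. Libert. A scalable scheme for privacy-preserving aggregation of time-series data. Financial Cryptography, 2013.
\bibitem{OSSS} R. O'Donnell, M. Saks, O. Schramm and R. Servedio. Every decision tree has an influential variable. FOCS, 2005.
\bibitem{OneRound} One round or two? Stateful threshold hash-based signatures from symmetric primitives. arXiv:2612.11465.
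\bibitem{RSK} K. V. Rashmi, N. B. Shah and P. V. Kumar. Optimal exact-regenerating codes for distributed storage at the MSR and MBR points via a product-matrix construction. IEEE Trans. Inf. Theory, 2011.
\bibitem{RTV} O. Reingold, L. Trevisan and S. Vadhan. Notions of reducibility between cryptographic primitives. TCC, 2004.
\bibitem{Shi} E. Shi, T.-H. H. Chan, E. Rieffel, R. Chow and D. Song. Privacy-preserving aggregation of time-series data. NDSS, 2011.
\bibitem{VA} F. Valovich and F. Ald\`a. Private stream aggregation revisited. arXiv:1507.08071.
\bibitem{YS} X. Yuan and H. Sun. Vector linear secure aggregation. arXiv:2502.09817.
\bibitem{ZS} Y. Zhao and H. Sun. Secure summation: capacity region, groupwise key, and feasibility. arXiv:2205.08458.
\end{thebibliography}

\end{document}
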